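\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Enc}{\mathrm{Encode}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\KGen}{\mathrm{KeyGen}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Cpk}{\mathcal{C}^{\pk}_{\delta}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Blockwise Proof of the Public-Key-Dependent Deletion\\
Ceiling for Fixed-Alphabet Multi-Bit Pseudorandom Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

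\begin{document}
\maketitle

\begin{abstract}
A pseudorandom code (PRC) corrects errors while keeping its codewords
indistinguishable from random strings. Dehmel and Li proved that, over a fixed
alphabet of size $q$, no multi-bit public-key PRC with a single-valued decoder
tolerates a constant fraction $\delta>1-\gamma_q$ of deletions chosen with
knowledge of the public key and the codeword. Here $\gamma_q$ is the
Chv\'atal--Sankoff constant.

We give a shorter proof of their theorem, including its quantitative bounds.
Our channels replace the longest common subsequence of two codewords by
lookups in one finite table, and their analysis needs only Markov's
inequality. The same proof handles lists of any constant size $L$, given
$L+1$ messages and a deletion fraction above the corresponding $(L+1)$-string
threshold. A separate short argument shows that one of the attacked messages is
then recovered with probability at most $L/(L+1)+\negl(\lambda)$ at every code
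length $n$. Dehmel and Li obtained this bound for $n=\omega(\log\lambda)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{pseudorandom codes} (PRCs) of Christ and Gunn~\cite{CG} have
codewords that look uniform to every efficient observer, although the holder of
a secret key can decode them after corruption. Their main application is to
watermarks for generated content, which should be both invisible and hard to
edit away.

How much corruption can be tolerated depends on what the channel knows. Dehmel
and Li~\cite{DL} considered deletion channels that see the public key and the
transmitted word. They showed that a binary multi-bit public-key PRC cannot be
uniquely decoded against all such channels once the deletion fraction is a
constant above $1-\gamma_2$. Here $\gamma_q$ is the limiting normalised length
of a longest common subsequence (LCS) of two uniform $q$-ary strings. We ask
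how little is needed to prove this.

\subsection{Our results}

Fix $q\ge2$, a constant $\delta>1-\gamma_q$, and a $q$-ary multi-bit
undetectable public-key PRC of length $n$ with a single-valued decoder. We give
two messages and two public-key-dependent $\delta$-deletion channels whose
decoding probabilities satisfy
\[
p_0+p_1\ \le\ 1+\theta^{\,n}+\negl(\lambda)
\]
for a constant $\theta<1$ that does not depend on the code
(Theorem~\ref{thm:main}). This yields all the conclusions of the main theorem
of Dehmel and Li and of its $q$-ary corollary
\cite[Theorem~10, Corollary~11]{DL}. The whole proof consists of
Lemmas~\ref{lem:block} and~\ref{lem:collision}.

The strategy is theirs. The channel encodes the other message and deletes its
input down to a subsequence of both codewords, and pseudorandomness ensures
that this subsequence is long. Two changes remove most of the supporting work.

\emph{The channel matches constant-size blocks.} Dehmel and Li compute an exact
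LCS by dynamic programming, prove that its length is Lipschitz, and apply
McDiarmid's inequality. We concatenate entries of a fixed table. On uniform
inputs the resulting length is by construction a sum of independent variables,
so none of these three steps is needed. Apart from generating the second
codeword, the channel runs in linear rather than quadratic time.

\emph{The codewords are ordered by their messages.} Dehmel and Li construct a
canonical symmetric LCS rule and couple two executions, with a shared decoder
tape. Both of our channels put the encoding of $m_0$ first and the encoding of
$m_1$ second. They therefore apply the same function to identically distributed
inputs. The rule need not be symmetric, and the collision bound follows by
adding the probabilities of two disjoint events.

Section~\ref{sec:list} runs the same proof with $L+1$ codewords. This recovers
the list-decoding ceiling \cite[Theorem~18]{DL}, over every fixed alphabet.
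Section~\ref{sec:scope} then removes the term $\theta^n$, and with it the
hypothesis $n=\omega(\log\lambda)$ from the sharper bounds of~\cite{DL}. The
main theorem uses neither section.

\subsection{Related work}

The only earlier proof of the ceiling that we know is that of Dehmel and
Li~\cite{DL}, whose definitions we adopt. Their attack has a precursor for
substitutions. Alrabiah, Ananth, Christ, Dodis, and Gunn
\cite[Section~2.3]{AACDG} observed that a midpoint between encodings of $0$ and
$1$ limits the adaptive robustness of single-bit PRCs to error rate $1/4$.

Edit-robust PRCs have been constructed in other models. Golowich and
Moitra~\cite{GM} use growing alphabets. Huang, Li, Mao, and Zhou~\cite{HLMZ}
give public-key codes for sublinearly many oblivious edits. Wang, Wang, Yu, and
Zheng~\cite{WWYZ} determine which edit budgets secret-key zero-bit PRCs can
reach by fully black-box transformations from codes for random deletions.

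Cutting random strings into blocks is the superadditivity argument of
Chv\'atal and Sankoff~\cite{CS}. Combining it with Chernoff's
exponential-moment method is also standard; Kiwi, Loebl, and Matou\v{s}ek
\cite[Section~5]{KLM} bound an LCS lower tail using blocks and a Chernoff
bound. We claim no novelty for the estimate in Lemma~\ref{lem:block}, only for
letting the blocks define the channel in this attack. The one numerical input
is the bound $\gamma_2\ge0.792665992$ of Heineman et al.~\cite{HMRSSS}, which
serves only to express the binary threshold as a decimal.

\section{Preliminaries and combinatorial input}\label{sec:prelim}

\subsection{Codes, channels, and notation}

Throughout, $\Sigma$ is an alphabet of constant size $q\ge2$, and PPT means
uniform probabilistic polynomial time. We write $\LCS(u,v)$ for the length of a
longest common subsequence of $u$ and $v$. The Chv\'atal--Sankoff
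constant~\cite{CS} is
\[
\gamma_q:=\lim_{n\to\infty}\frac{\E[\LCS(U,V)]}{n},
\qquad U,V\text{ independent and uniform in }\Sigma^n.
\]

\begin{definition}[Public-key PRC]\label{def:prc}
A code consists of PPT algorithms $\KGen$, $\Enc$, $\Dec$, a code length
$n=n(\lambda)\ge1$, and a message length $k=k(\lambda)$. Both lengths are
polynomially bounded and computable in polynomial time. Keys are drawn as
$(\sk,\pk)\leftarrow\KGen(1^\lambda)$, and $\Enc(\pk,\cdot)$ maps $\bits^k$ to
$\Sigma^n$. A \emph{single-valued} decoder $\Dec(\sk,\cdot)$, which may be
randomised, maps $\Sigma^*$ to $\bits^k\cup\{\bot\}$. The code is
\emph{multi-bit} if $k\ge1$.
\end{definition}

\begin{definition}[Pseudorandomness]\label{def:undet}
The code is \emph{undetectable} if every PPT algorithm holding
$(1^\lambda,\pk)$ has negligible advantage in telling the oracle
$\Enc(\pk,\cdot)$ from an oracle that returns uniform elements of $\Sigma^n$.
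Both oracles use fresh randomness on each query, even a repeated one, and the
probabilities include key generation.
\end{definition}

\begin{definition}[Channels and robustness]\label{def:robust}
The class $\Cpk$ consists of the PPT algorithms that, given $1^\lambda$, a
public key $\pk$, and a word $y\in\Sigma^n$, always return a subsequence of $y$
of length at least $(1-\delta)n$. The \emph{success probability} of a channel
$C$ and a message $m$ is
\[
p(C,m):=\Pr\big[\Dec\big(\sk,C(1^\lambda,\pk,\Enc(\pk,m))\big)=m\big],
\]
taken over the keys and all coins. The code is \emph{robust against} $\Cpk$ if
$\min_m p(C,m)\ge1-\negl(\lambda)$ for each $C\in\Cpk$.
\end{definition}

For $0\le i<2^k$, the message $m_i$ is the $k$-bit binary expansion of $i$.

\subsection{The block rule}

A \emph{rule} is a deterministic polynomial-time map $Z$ that sends each
ordered pair of equally long strings to one of their common subsequences. For a
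given target rate $\rho$, its failure probability is
\[
f_Z(n):=\Pr\big[\,|Z(U,V)|<\rho n\,\big],
\qquad U,V\text{ independent and uniform in }\Sigma^n.
\]

\begin{lemma}[Block rule]\label{lem:block}
For every $0<\rho<\gamma_q$ there are a linear-time rule $Z$ and a constant
$\theta\in(0,1)$ such that $f_Z(n)\le\theta^n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Choose $b$ so that the LCS length $Y$ of two independent uniform strings of
length $b$ has $\E Y>\rho b$. Fix a table holding one longest common
subsequence for each ordered pair of strings of equal length at most $b$. The
rule $Z$ cuts both inputs into $s=\lfloor n/b\rfloor$ blocks of length $b$ and
a remainder, looks up each pair of corresponding pieces, and concatenates the
results.

The function $\varphi(t):=\E\,e^{t(\rho b-Y)}$ has $\varphi(0)=1$ and
$\varphi'(0)<0$, so we can fix $t>0$ with $\varphi(t)<1$. On uniform inputs the
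full blocks contribute $s$ independent copies of $Y$ to the length of the
output. As $\rho n\le s\rho b+b$, Markov's inequality gives
\[
f_Z(n)\ \le\ \E\,e^{t(\rho n-|Z(U,V)|)}\ \le\ e^{tb}\varphi(t)^{s}.
\]
Thus $\limsup_n f_Z(n)^{1/n}<1$. Each individual term is also below $1$,
because $Z(u,u)=u$. Hence all the terms are bounded by one $\theta\in(0,1)$.
\end{proof}

\section{Collision bound and deletion ceiling}\label{sec:main}

\subsection{Collision bound}

Fix a rule $Z$ and a rational $\rho$ with $1-\delta<\rho\le1$. For
$i\in\{0,1\}$, define the channel $C_i$ on input $(1^\lambda,\pk,y)$ as
follows.
\begin{quote}
Set $x_i:=y$ and draw $x_{1-i}\leftarrow\Enc(\pk,m_{1-i})$.\\
Return $Z(x_0,x_1)$ if its length is at least $\rho n$, and return $y$
otherwise.
\end{quote}
On malformed input the channel returns $y$. For $y\in\Sigma^n$, either output
is a subsequence of $y$ of length at least $\rho n$, so $C_i\in\Cpk$. Write
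$p_i:=p(C_i,m_i)$.

\begin{lemma}[Collision bound]\label{lem:collision}
For every multi-bit undetectable public-key PRC with a single-valued decoder,
\[
p_0+p_1\ \le\ 1+f_Z(n)+\negl(\lambda).
\]
\end{lemma}

\begin{proof}
In the experiment defining $p_i$, the sender draws $x_i$ and the channel draws
$x_{1-i}$. So $(\sk,x_0,x_1)$ has the same distribution for both values of $i$:
given the keys, $x_0$ and $x_1$ are independent encodings of $m_0$ and $m_1$.
Under this distribution, let $G$ be the event $|Z(x_0,x_1)|\ge\rho n$, and let
$D\leftarrow\Dec(\sk,Z(x_0,x_1))$. Then
\begin{equation}\label{eq:one}
p_i\ \le\ \Pr[G\text{ and }D=m_i]+\Pr[\overline G].
\end{equation}
The events $D=m_0$ and $D=m_1$ are disjoint, so
$p_0+p_1\le\Pr[G]+2\Pr[\overline G]=1+\Pr[\overline G]$. A PPT distinguisher
can query $m_0$ and $m_1$ and test $G$ on the two answers. Hence
$\Pr[\overline G]\le f_Z(n)+\negl(\lambda)$.
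\end{proof}

\subsection{Fixed-alphabet adversarial-deletion ceiling}

\begin{theorem}[The Dehmel--Li ceiling]\label{thm:main}
Fix $q\ge2$ and a constant $\delta\in(1-\gamma_q,1]$. No $q$-ary multi-bit
undetectable public-key PRC with a single-valued decoder is robust against
$\Cpk$. For $q=2$ this includes every constant $\delta\in(0.207334008,1]$.

Moreover, for each rational $\rho\in(1-\delta,\gamma_q)$ there is a constant
$\beta_\rho>0$, depending only on $q$ and $\rho$, such that for every such code
the channels $C_0,C_1$ built from the block rule satisfy
\[
\min\{p_0,p_1\}\ \le\ 1-\frac{\beta_\rho}{2}+\negl(\lambda)
\]
at every $\lambda$. When $n=\omega(\log\lambda)$, they satisfy
$\min\{p_0,p_1\}\le\frac12+\negl(\lambda)$.
\end{theorem}

\begin{proof}
Fix a rational $\rho\in(1-\delta,\gamma_q)$. Lemmas~\ref{lem:block}
and~\ref{lem:collision} give
\[
\min\{p_0,p_1\}\ \le\ \frac{p_0+p_1}{2}\ \le\
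\frac{1+\theta^n}{2}+\negl(\lambda).
\]
Since $\theta^n\le\theta$, the first bound holds with $\beta_\rho:=1-\theta$,
and it contradicts robustness. If $n=\omega(\log\lambda)$, then $\theta^n$ is
negligible. The decimal comes from $\gamma_2\ge0.792665992$~\cite{HMRSSS}.
\end{proof}

In~\cite{DL}, the constant $\beta_\rho$ is a positive lower bound on
$\Pr[\LCS(U,V)\ge\rho n]$ valid for all $n$. To obtain that same constant,
apply Lemma~\ref{lem:collision} to any rule that returns an exact LCS. Such a
rule fails no more often than the block rule, so the other conclusions hold for
it as well.

\section{List decoding}\label{sec:list}

Fix a constant $L\ge1$. An \emph{$L$-list decoder} returns a set of at most $L$
messages, and $p(C,m)$ now denotes the probability that this set contains $m$.
Robustness is defined from $p$ as before. Reading $\bot$ as the empty set makes
single-valued decoding the case $L=1$. Let $\gamma_q^{(L+1)}$ be defined like
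$\gamma_q$, with $L+1$ independent uniform strings in place of two. The limit
exists because the expected LCS length is superadditive.

\begin{theorem}[List-decoding ceiling]\label{thm:list}
Fix $q\ge2$, $L\ge1$, a constant $\delta\in(1-\gamma_q^{(L+1)},1]$, and a
rational $\rho\in(1-\delta,\gamma_q^{(L+1)})$. There is $\theta\in(0,1)$,
depending only on $q,L,\rho$, with the following property. Every $q$-ary
undetectable public-key PRC with an $L$-list decoder, and with $2^k\ge L+1$ for
all large $\lambda$, admits channels $C_0,\dots,C_L\in\Cpk$ such that the
probabilities $p_i:=p(C_i,m_i)$ satisfy
\begin{equation}\label{eq:list}
\sum_{i=0}^{L}p_i\ \le\ L+\theta^n+\negl(\lambda)
\end{equation}
for all large $\lambda$. In particular, the code is not robust against $\Cpk$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:block} applies unchanged with a table indexed by
$(L+1)$-tuples. It gives a linear-time map $Z$ that returns a common
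subsequence of $L+1$ strings, and whose output on independent uniform strings
is shorter than $\rho n$ with probability at most $\theta^n$.

The channel $C_i$ sets $x_i:=y$ and independently draws
$x_j\leftarrow\Enc(\pk,m_j)$ for all $j\ne i$. It returns $Z(x_0,\dots,x_L)$ on
the event $G$ that this string has length at least $\rho n$, and returns $y$
otherwise. For the finitely many $\lambda$ with $2^k\le L$ it is the identity.

Again the distribution of $(\sk,x_0,\dots,x_L)$ does not depend on $i$, so
\eqref{eq:one} holds with $m_i\in D$ in place of $D=m_i$. As $|D|\le L$,
summing gives
\[
\sum_i p_i\ \le\ L\Pr[G]+(L+1)\Pr[\overline G]\ =\ L+\Pr[\overline G].
\]
A distinguisher can test $G$ with $L+1$ queries, so
$\Pr[\overline G]\le\theta^n+\negl(\lambda)$. Robustness would instead force
$\sum_i p_i\ge L+1-\negl(\lambda)$.
\end{proof}

\section{Scope of the block argument}\label{sec:scope}

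Like the original attack, ours needs distinct messages, a public encoder, and a
fixed alphabet. The table does not depend on $\lambda$, so the channels are
uniform, but it may be very large when $\rho$ is near the threshold. We do not
compute $\theta$, whereas \cite[Lemma~6]{DL} gives an explicit exponent for
large $n$. The ceiling does not depend on this exponent.

In fact the term $\theta^n$ can be dropped. Dehmel and Li
\cite[Proposition~19]{DL} rule out $n=O(\log\lambda)$ by noting that
distributions on such short strings can be compared statistically. We make
this idea quantitative with the collision-probability estimate familiar from
the leftover hash lemma~\cite{HILL}, and then interpolate
with~\eqref{eq:list}.

\begin{proposition}[All code lengths]\label{prop:all}
Under the hypotheses of Theorem~\ref{thm:list}, the channels constructed there
satisfy
\[
\sum_{i=0}^{L}p_i\ \le\ L+\negl(\lambda).
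\]
In particular, the bound $\frac12+\negl(\lambda)$ of Theorem~\ref{thm:main}
holds without the assumption $n=\omega(\log\lambda)$.
\end{proposition}

\begin{proof}
Fix the keys. Let $P$ be the distribution of the tuple of codewords
$X=(x_0,\dots,x_L)$, and let $Q$ be the uniform distribution on all
$M:=q^{(L+1)n}$ tuples. The output of $C_i$ is a function $w_i(X)$, equal to
$Z(X)$ on $G$ and to $x_i$ off $G$. Put
\[
F(X):=\sum_{i=0}^{L}\Pr\big[m_i\in\Dec(\sk,w_i(X))\big]\ \in\ [0,L+1],
\]
where the probabilities are over the decoder's coins. Then $\sum_i p_i$ is the
average of $\E_PF$ over the keys.

The length $|Z(X)|$ is a sum of LCS lengths of blocks, so permuting the strings
in $X$ preserves $G$. Hence, for every string $w$, the probability
\[
Q[w_i(X)=w]\ =\ Q[G\text{ and }Z(X)=w]+Q[\overline G\text{ and }x_i=w]
\]
does not depend on $i$. Since lists have at most $L$ elements, it follows that
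$\E_QF\le L$. By Cauchy--Schwarz,
\[
\E_PF-L\ \le\ (L+1)\sum_X\Big|P(X)-\frac1M\Big|
\ \le\ (L+1)\sqrt{M}\,\Big(\sum_XP(X)^2-\frac1M\Big)^{1/2}.
\]
Let $\kappa\ge0$ be the average of $\sum_XP(X)^2-1/M$ over the keys. This is
exactly the advantage of the distinguisher that queries $m_0,\dots,m_L$ twice
and accepts when the two tuples agree. So $\kappa$ is negligible. Writing
$B:=q^{(L+1)/2}$ and averaging over the keys by Jensen's inequality, we obtain
\begin{equation}\label{eq:short}
\sum_i p_i\ \le\ L+(L+1)B^n\sqrt\kappa .
\end{equation}
Choose a constant $a\in(0,1)$ so small that $\theta^{1-a}B^a\le1$. Then
\[
\min\{\theta^n,\,B^n\sqrt\kappa\}\ \le\
(\theta^n)^{1-a}\big(B^n\sqrt\kappa\big)^{a}\ \le\ \kappa^{a/2}.
\]
At each $\lambda$, the better of \eqref{eq:list} and \eqref{eq:short} is
therefore at most $L+(L+1)\kappa^{a/2}+\negl(\lambda)$, and $\kappa^{a/2}$ is
negligible.
\end{proof}

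\section{Conclusion and open problems}\label{sec:conclusion}

The public-key-dependent deletion ceiling for fixed-alphabet multi-bit PRCs
rests on two facts. A finite table finds long common subsequences of random
strings, and the decoder cannot tell which of two codewords came from the
sender and which from the channel.

The second fact requires the channel to run the encoder. Our proof therefore
leaves open the question of Dehmel and Li about binary codes, channels that
ignore the public key, and deletion fractions between $1-\gamma_2$ and $1/2$.

\section*{AI Disclosure}
This note and its proofs were written by Claude, an AI system made by
Anthropic.

\end{document}
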